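# On the Optimality of Locality-Sensitive Hashing with Small Query Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indyk and Motwani turn any Locality-Sensitive Hash (LSH) family with collision probabilities $p_1>p_2$ into a near neighbour data structure. Ahle improved its query time to $\tilde O(n^\rho p_1^{\rho-1})$, where $\rho=\frac{\log 1/p_1}{\log 1/p_2}$. It is natural to hope that trees, data-dependent preprocessing or a much larger index would do better still.

We prove that they do not when the collision probabilities are polynomially small, as long as the query algorithm has $n^{o(1)}$ bits of working memory and evaluates no hash function twice. Under these two conditions we determine the number of hash evaluations and distance computations needed by a black-box data structure, up to a factor $n^{o(1)}$. Both the exponent $\rho$ and, in the worst case, the factor $p_1^{\rho-1}$ are necessary.

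The lower bound is unconditional and assumes nothing about the index, which may have any size and any content. It follows from a sharp bound on the time that a read-once branching program needs to decode a random code from heavy noise, when the program is built with full knowledge of the code.

## 1 Introduction

In the $(r_1,r_2)$-near neighbour problem we preprocess a set $X$ of $n$ points. Given a query within distance $r_1$ of some point of $X$, we must return a point at distance less than $r_2$. A distribution $H$ over hash functions is $(r_1,r_2,p_1,p_2)$-sensitive if points at distance at most $r_1$ collide with probability at least $p_1$, and points at distance at least $r_2$ collide with probability at most $p_2$.

The LSH framework [14] solves the problem using nothing but $H$ and distance computations. It would like to key its tables by $\kappa=\frac{\log n}{\log 1/p_2}$ functions each, at a cost of $n^\rho$. But $\kappa$ has to be rounded. With $k=\lfloor\kappa\rfloor$, the better direction of rounding costs about
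$$T^*=\min\left\{p_1^{-(k+1)},\; n\,(p_2/p_1)^{k}\right\}.$$
This lies between $n^\rho$ and $n^\rho p_1^{\rho-1}$, the bound that Ahle [1] obtained with his High-Low tables. The difference matters when $p_1$ is polynomially small, as it often is for Jaccard similarity [1]. For $p_1=n^{-1/3}$ and $p_2=n^{-2/3}$ we have $n^\rho=n^{1/2}$, but $T^*=n^{2/3}$.

*Is $T^*$ the cost of one particular algorithm, or the cost of the problem?*

We show that it is the cost of the problem, for all query algorithms that share two features with classical LSH: they have little working memory, and they use each hash function once. With $s$ bits of working memory, at least
$$T^*/s^{O(\kappa)}$$
hash evaluations and distance computations are needed (Theorem 1). Preprocessing, space and all other computation are free. In particular:

- If $p_1$ and $p_2$ are polynomially small and $s=n^{o(1)}$, the optimal cost is $T^*n^{\pm o(1)}$. In the example above it is $n^{2/3\pm o(1)}$.
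- The exponent $\rho$ is optimal whenever $\log s=o(\log 1/p_1)$.
- In these regimes there is no time-space trade-off. An index of unbounded size does not improve the exponent of ordinary hash tables.

Both restrictions have a reason. If $\kappa$ is constant and $p_2\le p_1/2$, then $N=O(p_1^{-1}\log n)$ hash values suffice to find an answer, so an algorithm with that much memory needs no further calls. And if functions could be evaluated repeatedly, our theorem would give a length lower bound of $N^{\kappa-o(1)}$ for general branching programs on $N$ symbols. The bounds known for such programs are only slightly superlinear [6].

The proof expands the distribution of the working memory as a power series in $p_1$. Cutting the series after degree $k$ costs about $p_1^{k+1}$ per step, which is the first term of $T^*$. The difficulty is that the algorithm is tailored to the dataset and has a much longer description than the dataset, so a union bound over algorithms is impossible. We show that, after suitable truncation, the degree $d$ term over $t$ steps is nevertheless an average of circuits of size about $t\,p_2^{-d}$. A circuit can only be tailored to about as many data points as it has gates. This gives the second term of $T^*$.

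### 1.1 Related Work

Most lower bounds for LSH concern the value of $\rho$ in a given metric [16, 17, 4]. They do not say whether the framework makes the best use of a given family. The rounding problem is discussed in [17, 1]. Ahle asks whether tree-based methods such as LSH Forest [5] can avoid the factor $1/p_1$. Our theorem shows that a method which searches its trees one at a time, with independent hash functions, cannot in general beat his factor $p_1^{\rho-1}$. It does not cover frameworks that cache and recombine many hash values, such as [7].

The polynomial lower bounds on query time that we know of either rest on a hardness hypothesis [21] or prescribe the form of the index, like the list-of-points model [2]. Cell-probe bounds [18] allow any index but are at most polylogarithmic. We allow any index and restrict the query algorithm instead. Our bound is trivial for constant collision probabilities, where data-dependent hashing and extra space are known to help [3, 2].

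Technically the closest work is on learning with bounded memory [20, 11, 22] and on detecting planted structures in streams [15, 10]. The learning bounds give exponents up to a constant factor, whereas we need the exact exponent. Those bounds also use that each new equation is unknown to the learner until it arrives. A data structure knows all of its hash functions in advance, and chooses their order.

We borrow several ideas. Cutting the expansion at the step where the degree becomes too large is due to Forbes and Kelley [9], following [13]. Their bounds lose a factor of the width, which here exceeds $n$. We also use the density-restoring partition of [12], Maurey's sampling method [19], and decoupling by a random colouring [8].

We leave open the exact dependence on $s$, and the case of several passes over the hash functions.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $u_+=\max(u,0)$, and $\mathbf 1[\cdot]$ for an indicator.

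**The model.** A *black-box data structure* draws $h_1,\dots,h_D$ independently from $H$. It sees their values on $X$ and all distances within $X$, and builds an arbitrary index. The query algorithm learns about the query through two kinds of calls: the value of some $h_j$ on the query, and the distance from the query to some $x\in X$. It may do any computation, with free access to the index, a clock and a read-only random string.

The algorithm has *working memory* $s$ if it carries at most $s$ bits from one call to the next. We always take $s\ge\max(2,\log_2 nD)$. It is *single-use* if, whatever answers it receives, it never calls the same $h_j$ twice. Its cost is the maximum number of calls.

**The upper bound.** Take $O(p_1^{-K})$ tables, each keyed by $K$ fresh functions. A table costs $K$ hash calls and, in expectation, at most $np_2^K$ distance calls to far points. The better of $K=k$ and $K=k+1$, stopped after a constant times its expected cost, has

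- cost $O(\kappa T^*)$ and success probability $2/3$;
- working memory $O(\log nD)$, holding a table number, a trie node and a position in a bucket;
- a single use of each function.

With $\theta=\kappa-k$ we have $T^*=n^\rho\min\{p_1^{\theta-1},\,p_1^{\theta(1-1/\rho)}\}$. This equals $n^\rho$ at $\theta=0$ and reaches its maximum $n^\rho p_1^{\rho-1}$ at $\theta=\rho$.

More memory does help. Replace each of the $K$ functions by a batch of $b\le 1/p_1$ functions, and test the points that collide at least once in every batch. A near point does so with probability at least $(bp_1/2)^K$, and a far point with probability at most $(bp_2)^K$. For $K=k+1$ and $\theta=\rho$ this costs $2^{O(k)}T^*(b^{-k}+p_2/p_1)$, with memory $O(kb\log nD)$. So a loss of the form $s^{\Theta(\kappa)}$ is unavoidable in the lower bound.

**Branching programs.** A *program* of length $T$ and width $2^s$ has layers $V_0,\dots,V_T$ of at most $2^s$ states each. All states are reachable from the single start state in $V_0$. On input $y\in[q]^D$, a state $u\in V_{t-1}$ names a *guess* $\gamma(u)\in[n]$, reads a variable $j(u)\in[D]$, and moves to $\mathrm{next}(u,y_{j(u)})\in V_t$. No path reads a variable twice. The program *finds* $x$ if it visits a state with guess $x$.

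A *$p$-noisy copy* of $z\in[q]^D$ independently keeps each symbol with probability $p$, and otherwise replaces it by a uniform symbol.

## 3 The Lower Bound

Our main result is the following.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds. Let $0<r_1<r_2$ and $1/n\le p_2<p_1<1$. There are a metric space, an $(r_1,r_2,p_1,p_2)$-sensitive family and a set of $n$ points for which every single-use black-box data structure with working memory $s$ and success probability $2/3$ has cost at least $T^*/s^{C_0\kappa}$.*

Since $p_1^{-\kappa}=n^\rho$, the loss $s^{C_0\kappa}$ is $n^{o(\rho)}$ when $\log s=o(\log 1/p_1)$. This gives the consequences listed in the introduction. We derive Theorem 1 from a statement about random codes.

**Theorem 2.** *Let $k\ge1$ and $q,s\ge2$ be integers. Suppose that $q^k\le n^2$, that $1/q\le p<1$, that $n,D,T\le 2^s$, and that $T$ is a power of two. Draw $z^1,\dots,z^n\in[q]^D$ independently and uniformly. With probability at least $1-2^{-s}$, every program of length $T$ and width $2^s$ satisfies*
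$$\Pr[\text{the program finds }x]\le T\,s^{O(k)}\left(p^{k+1}+\frac{(pq)^k}{n}\right),$$
*where $x\in[n]$ is uniform and the input is a $p$-noisy copy of $z^x$. The implied constant is absolute.*

*Proof of Theorem 1.* At least one call is needed. So we may assume $p_2\le1/2$, as otherwise $T^*\le2^{\kappa+1}$. Put $p=p_1$ and $q=\lceil1/p_2\rceil$. Then $q\le 2/p_2\le p_2^{-2}$, and hence $q^k\le n^2$.

The space consists of $X=[n]$ and a query $x'$ for each $x\in X$. The distance from $x$ to $x'$ is $r_1$, and all other distances between distinct points are $r_2$. A random $h$ has independent uniform values $h(x)\in[q]$. Independently for each $x$, the value $h(x')$ equals $h(x)$ with probability $p$ and is otherwise a fresh uniform symbol. Near pairs collide with probability at least $p_1$, and far pairs with probability $1/q\le p_2$.

Let $z^x=(h_1(x),\dots,h_D(x))$, and query $x'$ for a uniform $x$. The hash values of the query are a $p$-noisy copy of $z^x$. Since $T^*\le n$, we may assume the cost is below $n$. Add one distance call to check the output, and pad the number of calls to a power of two.

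Fix the $z^x$ and the random string, and answer every distance call with $r_2$. This turns the algorithm into a program. Its distance calls become guesses, and hash calls guess arbitrarily. A step that reads nothing is given its own dummy variable, by appending random coordinates to the strings.

The real run agrees with this program until the first distance call to $x$. So the algorithm succeeds only if the program finds $x$. By Theorem 2, with $s+2$ in place of $s$, an algorithm of cost $T$ succeeds with probability at most $\frac1{16}+T s^{O(k)}/T^*$. ∎

The same bound holds for Jaccard similarity, without any black box.

**Corollary 1.** *Let $1/n\le p_2<p_1<1/4$ and $D\ge100\,p_2^{-1}\ln n$. Consider the problem of returning a set of Jaccard similarity above $p_2$ to the query, given that one of similarity at least $p_1$ exists, among $n$ sets of size $D$. The query is an array, and each entry may be read at most once. The algorithm may also test whether a given data set is a valid answer. With any index, working memory $s$ and success probability $2/3$, it needs $T^*/s^{O(\kappa)}$ reads and tests.*

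*Proof.* Take $p=4p_1$ and $q=\lceil2/p_2\rceil\le p_2^{-2}$, and represent $z$ by the set $\{(j,z_j):j\in[D]\}$. Strings that agree in a fraction $\beta$ of their positions have similarity between $\beta/2$ and $\beta$. By Chernoff bounds, except with probability $n^{-9}$, the noisy copy of $z^x$ has similarity at least $p_1$ to $z^x$ and below $p_2$ to all other sets. Now argue as above. ∎

### 3.1 A Truncated Expansion

We turn to Theorem 2. Let
$$\lambda=10s,\qquad \Lambda=\text{the power of two in }[10^4s^2,\,2\cdot10^4s^2),\qquad W=\Lambda^4 .$$
We may assume $W^{3k}\le n$, since otherwise the claimed bound exceeds one. In particular $k\le s$.

A *circuit* computes a real function of $z\in[q]^D$. Its nodes are inputs $\mathbf 1[z_j=\alpha]$, constants from $2^{-\lambda}\mathbb Z\cap[-2^\lambda,2^\lambda]$, and binary gates $+$, $\times$ and $\max$. Its size is the number of nodes. The next lemma is the only property of the dataset that we use.

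**Lemma 1.** *With probability at least $1-2^{-s}$, for every integer $1\le L\le2^\lambda$ and every circuit $f$ of size at most $L$,*
$$\sum_{x\in[n]}f(z^x)\le n\,\mathbb E_z\!\left[e^{f(z)}-1\right]+\Lambda L,\tag{1}$$
*where $z$ is uniform in $[q]^D$.*

*Proof.* For a fixed $f$, Markov's inequality shows that $\sum_xf(z^x)>n\ln\mathbb E e^{f}+\Lambda L$ has probability at most $e^{-\Lambda L}$. At most $2^{(2\lambda+3)L}$ functions have circuits of size at most $L$. Take a union bound and use $\ln u\le u-1$. ∎

Fix such a dataset and any program. On a uniform input the states form a Markov chain, because every variable read is fresh. Let $Q(u,v)$ be the probability that this chain goes from $u$ to $v$.

A *dyadic interval* is a set of steps $I=(t,t']$ whose length is a power of two dividing $t$. A *segment* over $I$ is a pair $e=(u,v)\in V_t\times V_{t'}$ with $Q(u,v)>0$. Let $\mathrm{var}(e)$ be the set of variables read on some path from $u$ to $v$. Let $\mathcal E_e\subseteq[q]^{\mathrm{var}(e)}$ be the set of assignments that lead from $u$ to $v$, and write $\mathbb E_e$ for the expectation over a uniform $y\in\mathcal E_e$.

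Segments over disjoint intervals of one path have disjoint sets of variables. Hence, given their endpoints, their assignments are independent and uniform.

For $y\in\mathcal E_e$, let $v_t,\dots,v_{t'}$ be its path. For $\tau\in I$ put
$$j_\tau=j(v_{\tau-1}),\qquad \chi_\tau(z)=q\,\mathbf 1[z_{j_\tau}=y_{j_\tau}]-1 .$$

Fix a colouring $c:[D]\to[k]$. We will give every segment an upper triangular matrix $G_e(z)$, indexed by $0\le a,b\le k$, with ones on the diagonal. Informally, $G^{ab}_e$ is a truncated version of the term of degree $b-a$ in which variables of colours $a+1,\dots,b$ are read in this order.

Given such matrices, let $F_\tau$ be the product, in order, of the matrices of the segments of $y$ over the maximal dyadic intervals in $(t,\tau-1]$. The empty product is the identity. For $a<b$ define
$$\bar G_e^{ab}=\mathbb E_e\sum_{\tau\in I:\ c(j_\tau)=b}F_\tau^{a,b-1}\,\chi_\tau .\tag{2}$$
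The other entries of $\bar G_e$ are those of the identity. Without truncation we would simply take $G_e=\bar G_e$.

Let $K_I$ be the block matrix whose block $(a,b)$ has entries $K_I^{ab}(u,v)=Q(u,v)\,G^{ab}_{(u,v)}$. Define $\bar K_I$ in the same way from $\bar G$. For a matrix or row vector $R$ that depends on the data point $x$, let
$$\|R\|=\max_u\sum_{x\in[n]}\sum_v|R(u,v;x)| ,$$
where functions of $z$ are evaluated at $z^x$.

**Lemma 2.** *The matrices $G_e$ can be chosen so that, for all $a\le b$ and $d=b-a$:*

1. *$G_e$ depends on the colouring only through the colours of $\mathrm{var}(e)$.*
2. *If $F$ is the product of the matrices of at most $s$ consecutive segments, then $|F^{ab}(z)|\le4(W^3q)^d$ for all $z$, and $\sum_x|F^{ab}(z^x)|\le W^{3d+1}(n+q^d)$.*
3. *$\|K_I^{ab}-\bar K_I^{ab}\|\le|I|\,(W^5q)^d$ for every dyadic $I$.*

The last bound is the important one: it is linear in $|I|$, although the norm sums over all $n$ points. The lemma is proved in the Appendix.

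### 3.2 Proof of Theorem 2

Let $Q_I$ be the transition matrix over $I$ on a uniform input, and let $Q_t=Q_{\{t\}}$. On a noisy copy of $z$, step $t$ has transition matrix $P_t=Q_t+pZ_t$, where
$$Z_t(u,v)=\mathbf 1[\mathrm{next}(u,z_{j(u)})=v]-Q_t(u,v).$$
We build row vectors $\pi_t$ that nearly follow these matrices, but are never large at any one data point.

**Merging intervals.** Let $I$ have halves $I_1$ and $I_2$. Splitting the sum in (2) according to the half that contains $\tau$ gives
$$\bar K_I^{ab}=\bar K_{I_1}^{ab}Q_{I_2}+\sum_{a\le a'<b}K_{I_1}^{aa'}\bar K_{I_2}^{a'b}.$$
With $\Delta_I=K_I-\bar K_I$ it follows that
$$(K_I-K_{I_1}K_{I_2})^{ab}=\Delta_I^{ab}-\Delta_{I_1}^{ab}Q_{I_2}-\sum_{a\le a'<b}K_{I_1}^{aa'}\Delta_{I_2}^{a'b}.$$
By parts 2 and 3 of Lemma 2, this has norm at most $4|I|(W^5q)^{b-a}$. The diagonal blocks vanish.

Let $\Pi_t$ be the product of the $K_I$ over the maximal dyadic intervals in $(0,t]$, with $\Pi_0$ the identity. Let $\mu_t^d$ be the row vector $\Pi_t^{0d}$. Writing $Q(u)$ for the probability of visiting $u$ on a uniform input, Lemma 2 gives
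$$|\mu_t^d(u;z)|\le4(W^3q)^d\,Q(u),\qquad \|\mu_t^d\|\le W^{3d+1}(n+q^d).\tag{3}$$

To get from $\Pi_{t-1}\bar K_{\{t\}}$ to $\Pi_t$, replace $\bar K_{\{t\}}$ by $K_{\{t\}}$, and then merge intervals as in a binary counter. The change made at $I=(t_0,t]$ is $\Pi_{t_0}\Delta_I$ if $|I|=1$, and $\Pi_{t_0}(K_I-K_{I_1}K_{I_2})$ otherwise. By (3), its block $(0,d)$ has norm at most $17|I|(W^5q)^d$. Each dyadic interval occurs for just one $t$, and their lengths sum to at most $(s+1)T$. Therefore
$$\sum_{t=1}^T\left\|\mu_t^d-(\Pi_{t-1}\bar K_{\{t\}})^{0d}\right\|\le WT\,(W^5q)^d.\tag{4}$$

**Averaging over colours.** Let the colouring be uniformly random, and define
$$\pi_t=\mathbb E_c\sum_{d=0}^k(kp)^d\mu_t^d .$$
For $d\ge1$, definition (2) gives
$$(\Pi_{t-1}\bar K_{\{t\}})^{0d}=\mu_{t-1}^dQ_t+\sum_u\mu_{t-1}^{d-1}(u)\,\mathbf 1[c(j(u))=d]\,Z_t(u,\cdot).$$
No path to $u$ reads $j(u)$. By part 1 of Lemma 2, the indicator is thus independent of $\mu^{d-1}_{t-1}(u)$, and it averages to $1/k$. Hence
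$$\mathbb E_c\sum_{d=0}^k(kp)^d(\Pi_{t-1}\bar K_{\{t\}})^{0d}=\pi_{t-1}P_t-p\,(kp)^k\,\mathbb E_c\,\mu_{t-1}^kZ_t .$$
The rows of $Z_t$ have $\ell_1$ norm at most $2$. Using (3), (4) and $pq\ge1$, we get
$$\sum_{t=1}^T\|\pi_t-\pi_{t-1}P_t\|\le 2WT(kW^5pq)^k+2T\,k^kp^{k+1}W^{3k+1}(n+q^k).\tag{5}$$

**The guesses.** For data point $x$, let $\tilde P_t$ be $P_t$ with the rows $u$ such that $\gamma(u)=x$ set to zero. Each state guesses only one point, so (3) gives
$$\|\pi_{t-1}(P_t-\tilde P_t)\|\le\sum_u|\pi_{t-1}(u;z^{\gamma(u)})|\le8(kW^3pq)^k.\tag{6}$$

The total mass of $\pi_0\tilde P_1\cdots\tilde P_T$ is the probability that $x$ is not found. The $\tilde P_t$ are substochastic, so
$$\|\pi_T-\pi_0\tilde P_1\cdots\tilde P_T\|\le\sum_t\|\pi_t-\pi_{t-1}\tilde P_t\|,$$
and the right side is bounded by (5) and (6).

It remains to find the mass of $\pi_T$. On a uniform input, $\chi_\tau$ has mean zero given the earlier states. So the rows of $\bar K^{0d}_I$ sum to zero for $d\ge1$. Since $\Pi_T=K_{(0,T]}$, part 3 of Lemma 2 shows that the masses of $\pi_T$, summed over $x$, are at least $n-2T(kW^5pq)^k$.

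Adding the error terms, we obtain
$$\sum_{x}\Pr[x\text{ is found}]\le T\,W^{8k}\left(np^{k+1}+(pq)^k\right).$$
Since $W=O(s^8)$, dividing by $n$ proves the theorem. ∎

## 4 Appendix

We need three auxiliary lemmas before proving Lemma 2. The *measure* of a subset of $[q]^{\mathrm{var}(e)}$ is its uniform probability, so $\mathcal E_e$ has measure $Q(u,v)$.

The first lemma says that conditioning on the end of a segment changes few steps by much. Fix $e=(u,v)$ over $I=(t,t']$. Given $v_t,\dots,v_{\tau-1}$, a uniform $y\in\mathcal E_e$ has $y_{j_\tau}=\alpha$ with probability $\sigma_\tau(\alpha)/q$, where
$$\sigma_\tau(\alpha)=Q(\mathrm{next}(v_{\tau-1},\alpha),v)\,/\,Q(v_{\tau-1},v).$$
With $\alpha$ uniform in $[q]$, define
$$\phi_\tau=\min(\sigma_\tau,2)-1,\qquad w_\tau=\left(1-2/\sigma_\tau(y_{j_\tau})\right)_+,\qquad \eta_\tau=|\mathbb E_\alpha\phi_\tau|+\mathbb E_\alpha\phi_\tau^2 .$$
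Then $|\phi_\tau|\le1$ and $0\le w_\tau\le1$. Given $v_t,\dots,v_{\tau-1}$, both $\chi_\tau(z)$ and
$$\psi_\tau(z)=\phi_\tau(z_{j_\tau})+w_\tau\,q\,\mathbf 1[z_{j_\tau}=y_{j_\tau}]$$
have expectation $\sigma_\tau(z_{j_\tau})-1$.

**Lemma 3.** *The assignments $y\in\mathcal E_e$ with $\sum_\tau(\eta_\tau+w_\tau)>25\lambda$ have measure at most $2\cdot2^{-\lambda}$.*

*Proof.* Let $\varepsilon_\tau=\mathbb E_\alpha(\sqrt{\sigma_\tau}-1)^2$. For all $\sigma\ge0$ we have
$$(\min(\sigma,2)-1)^2\le6(\sqrt\sigma-1)^2,\qquad(\sigma-2)_+\le2(\sqrt\sigma-1)^2 .$$
Both $-\mathbb E_\alpha\phi_\tau$ and the conditional mean of $w_\tau$ equal $\mathbb E_\alpha(\sigma_\tau-2)_+$. So $\eta_\tau\le8\varepsilon_\tau$, and $e^{w_\tau}$ has conditional mean at most $e^{4\varepsilon_\tau}$. Thus $\sum w_\tau\le4\sum\varepsilon_\tau+\lambda$ outside a set of measure $e^{-\lambda}$.

The conditional mean of $\sigma_\tau(y_{j_\tau})^{-1/2}$ is $\mathbb E_\alpha\sqrt{\sigma_\tau}=1-\varepsilon_\tau/2$. The product $\prod_\tau\sigma_\tau(y_{j_\tau})$ telescopes to $1/Q(u,v)$. Hence $\mathbb E_e\exp(\frac12\sum\varepsilon_\tau)\le Q(u,v)^{-1/2}$, and $\sum\varepsilon_\tau\le2\lambda$ outside a set of measure $e^{-\lambda}$. ∎

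Call a random $y$ *dense outside $J$* if $\Pr[y_R=\beta]\le(2/q)^{|R|}$ for all $R$ disjoint from $J$ and all $\beta$. The next lemma is standard [12].

**Lemma 4.** *Any subset of $[q]^{\mathrm{var}(e)}$ splits into pieces and a remainder of measure at most $2^{-\lambda}$, as follows. Each piece has a set $J$ with $|J|\le\lambda$, such that a uniform element of the piece is constant on $J$ and dense outside $J$.*

*Proof.* While the remaining set $\mathcal R$ has measure above $2^{-\lambda}$, choose a maximal $J$ for which some $\beta$ has $\Pr_{y\in\mathcal R}[y_J=\beta]\ge(2/q)^{|J|}$. Remove the piece $\{y\in\mathcal R:y_J=\beta\}$. It is dense outside $J$ by maximality. Also $(2/q)^{|J|}\le2^\lambda q^{-|J|}$, so $|J|\le\lambda$. ∎

**Lemma 5.** *Let $i\le k$ and $M\le q^i$. Let $y^1,\dots,y^M$ be independent and dense outside $J$, and let $z$ be uniform and independent of them. For sets $S$ of size $i$ disjoint from $J$, let $\omega_S(y)\ge0$ be weights with $\sum_S\omega_S(y)\le B$ for every $y$. Then*
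$$N=\sum_{l=1}^M\sum_S\omega_S(y^l)\,\mathbf 1[z_S=y^l_S]$$
*exceeds $B\Lambda^{i+1}$ with probability at most $2^{-2\lambda}$.*

*Proof.* Let $r=2\lambda$ and $m<r$. A term in the expansion of $N^m$ is indexed by $(l_1,S_1),\dots,(l_m,S_m)$. It is determined by $y^{l_1},\dots,y^{l_m}$ and $z_U$, where $U=S_1\cup\dots\cup S_m$. Condition on these variables.

The indices $l_1,\dots,l_m$ contribute at most $mB$ to $N$. For any other index, group the sets $S$ by $R=S\cap U$. The expected contribution of that index is at most
$$\sum_{R\subseteq U,\ |R|\le i}B\,(2/q)^{|R|}\,q^{|R|-i}\le Bq^{-i}(1+2ri)^i\le Bq^{-i}\Lambda^i .$$
So $\mathbb EN^{m+1}\le B(r+\Lambda^i)\,\mathbb EN^m$, which gives $\mathbb EN^r\le(B\Lambda^{i+1}/2)^r$. Apply Markov's inequality. ∎

We will also use that independent variables $\xi_j\in[-1,1]$ satisfy
$$\mathbb E\exp\Big|\sum_j\xi_j\Big|\le2\exp\sum_j\left(|\mathbb E\xi_j|+\mathbb E\xi_j^2\right),\tag{7}$$
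which follows from $e^\xi\le1+\xi+\xi^2$.

### Proof of Lemma 2

**The remembered variables.** For each segment $e$, discard the exceptional assignments of Lemma 3. Apply Lemma 4 to the rest, and discard the remainder too. The discarded set has measure at most $3\cdot2^{-\lambda}$. Let $J_e(y)$ be the set $J$ of the piece containing $y$, or $\emptyset$ if $y$ is discarded. None of this depends on the colouring.

**The invariant.** Call a set of variables *$(a,b)$-colourful* if its colours are distinct and lie in $\{a+1,\dots,b\}$. Write $\delta_C(y,z)=q^{|C|}\mathbf 1[z_C=y_C]$.

By induction on $d=b-a\ge1$, we construct a random circuit $g^{ab}_{e,y,C}$ for every segment $e$ over an interval $I$, every $y\in\mathcal E_e$ and every $(a,b)$-colourful $C\subseteq J_e(y)$. It will satisfy:

- **(i)** It reads only variables with colours in $\{a+1,\dots,b\}$. Its distribution depends on the colouring only through $\mathrm{var}(e)$.
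- **(ii)** Its absolute value is at most $W^{3d-|C|-1}$ everywhere.
- **(iii)** Its size is at most $|I|\,W^d(Wq)^{d-|C|}$.

Complete these entries to a matrix $g_{e,y,C}$, with diagonal entries $\mathbf 1[C=\emptyset]$ and zeros elsewhere. We then define
$$G_e(z)=\mathbb E_e\sum_{C\subseteq J_e(y)}\delta_C(y,z)\;\mathbb E\,g_{e,y,C}(z).$$
Part 1 of the lemma follows from (i). Since $W^{3k}\le n$ and $q^k\le n^2$, all circuits below have size well under $2^\lambda$.

**Products.** Let $e_1,\dots,e_l$ be consecutive segments, with $l\le s$. Draw their assignments and their circuits independently, and let $y$ be the combined assignment. The set $J'=\bigcup_mJ_{e_m}(y)$ has fewer than $\Lambda$ elements. The variable sets are disjoint, so
$$(G_{e_1}\cdots G_{e_l})^{ab}=\mathbb E\sum_{C\subseteq J'}\delta_C\,f_C,\qquad f_C=\Big(\prod_{m=1}^lg_{e_m,y,\,C\cap\mathrm{var}(e_m)}\Big)^{ab}.\tag{8}$$
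Only $(a,b)$-colourful sets $C$ contribute. A term of $f_C$ corresponds to a sequence $a=a_0\le\dots\le a_l=b$. At most $(sk)^m$ sequences have exactly $m$ strict increases, and by (ii) each of them contributes at most $W^{3d-|C|-m}$. Hence
$$|f_C|\le2W^{3d-|C|},\qquad \sum_C\delta_C|f_C|\le4(W^3q)^d .\tag{9}$$
Applying (1) to the indicator of $z_C=y_C$ gives $\sum_x\delta_C(y,z^x)\le2n+3k\Lambda q^{|C|}$. Together with (9), this proves part 2 of the lemma for every $d$ reached by the induction.

**Rewriting $\bar G$.** Fix $e$ and $a<b$, and suppose that the circuits for smaller $d$ have been constructed. In (2), $F_\tau$ is determined by $v_t,\dots,v_{\tau-1}$, so we may replace $\chi_\tau$ by $\psi_\tau$.

Next, condition on $y_{j_\tau}$ and on the endpoints of the segments that make up $F_\tau$. This fixes $\psi_\tau$, and leaves the assignments of those segments independent and uniform. So we may replace $F_\tau^{a,b-1}$ by the expression in (8):
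$$\bar G^{ab}_e=\mathbb E\sum_{\tau:\ c(j_\tau)=b}\ \sum_{C'}\delta_{C'}\,f_{\tau,C'}\,\psi_\tau .\tag{10}$$
Here $y\in\mathcal E_e$ is uniform and $C'$ is $(a,b-1)$-colourful. For each proper dyadic subinterval of $I$, the circuits of the segment of $y$ over it are drawn once, and are *shared by all $\tau$*.

We now drop the discarded $y$ from (10), and round the values of $\phi_\tau$ and $w_\tau$ towards zero, to multiples of $2^{-\lambda}$. By (9), the sum in (10) is at most $8|I|(W^3q)^d$ in absolute value, and rounding changes it by at most $2^{-\lambda}$ times this bound. There are at most $2^s$ end states and $2^s$ data points. So the two changes alter $\bar K_I^{ab}$ in norm by at most
$$4\cdot2^{2s-\lambda}\cdot8|I|(W^3q)^d\le\tfrac12|I|(W^5q)^d .\tag{11}$$
With $\eta_\tau$ recomputed after rounding, every remaining $y$ has $\sum_\tau(\eta_\tau+w_\tau)\le26\lambda\le\Lambda$. For discarded $y$ we set $g^{ab}_{e,y,\emptyset}=0$.

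Fix a piece $\mathcal P$ with its set $J$, and let $y$ be uniform in $\mathcal P$. Expanding $\psi_\tau$ gives two kinds of terms:
$$\text{flat terms }\ \delta_{C'}\,f_{\tau,C'}\,\phi_\tau(z_{j_\tau}),\qquad\text{spike terms }\ \delta_{C'\cup\{j_\tau\}}\,f_{\tau,C'}\,w_\tau .$$
Split the set that indexes $\delta$ as $C\cup S$, with $C\subseteq J$ and $S\cap J=\emptyset$. The factor $\delta_C$ is the same for all $y\in\mathcal P$. Collecting terms by $C$ and $i=|S|$, the sum in (10) becomes $\sum_C\delta_C\sum_{i=0}^{d-|C|}q^i\,Y_{C,i}$, where
$$Y_{C,i}(z)=\sum_{\text{flat }(\tau,S)}\mathbf 1[z_S=y_S]\,f_{\tau,C'}(z)\,\phi_\tau(z_{j_\tau})+\sum_{\text{spike }(\tau,S)}\mathbf 1[z_S=y_S]\,f_{\tau,C'}(z)\,w_\tau .$$
The two lists of pairs $(\tau,S)$ are determined by $y$, and each has at most $\Lambda^i$ entries per $\tau$. Since $|C'|\ge|C|+i-1$, (9) gives
$$|f_{\tau,C'}|\le A:=2W^{3d-2-|C|-i}.$$

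**The size of $Y_{C,i}$.** Let $\nu=d-|C|-i$. Consider a factor $g^{a'b'}_{e',y,C_1}$ in a nonzero term of some $f_{\tau,C'}$. It has $b'-a'\le d-1$ and
$$b'-a'-|C_1|\le d-1-|C'|\le\nu .$$
So if $e'$ lies over $I'$, its size is at most $|I'|W^{d-1}(Wq)^\nu$.

The set $C_1$ consists of $C\cap\mathrm{var}(e')$ and at most $i$ further elements of $J_{e'}(y)$. Each $I'$ therefore supplies at most $k^2\Lambda^i$ such circuits. The lengths of the $I'$ sum to at most $s|I|$.

Given these circuits, a term of $Y_{C,i}$ takes at most $10sk^2$ more nodes. A table for $\phi_\tau$ takes $4q$ nodes, and flat terms occur only if $\nu\ge1$. Altogether $Y_{C,i}$ has size at most
$$L:=\Lambda^{i+2}\,|I|\,W^{d-1}(Wq)^\nu .$$

**The new circuits.** Let $\Theta=2\Lambda^3W^{3d-2-|C|}$. To *clip* a value is to move it to the nearest point of $[-\Theta,\Theta]$, which takes six nodes.

Take $M=q^i$ independent copies $Y^1,\dots,Y^M$ of $Y_{C,i}$, each with its own $y^l\in\mathcal P$ and its own subcircuits. Their sum has the same expectation as $q^iY_{C,i}$. Add the copies in a balanced binary tree, clipping at every leaf and after every addition. For $y\in\mathcal P$, let $g^{ab}_{e,y,C}$ be the sum over $i$ of the roots of these trees.

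Property (i) is inherited from the subcircuits. Property (ii) holds because $(k+1)\Theta\le W^{3d-|C|-1}$. Each tree has size at most
$$2ML\le2\Lambda^2|I|\,W^{d-1}(Wq)^{d-|C|},$$
and summing over $i$ gives (iii).

**Clipping is rare for uniform $z$.** We claim that, for any fixed set of the copies,
$$\Pr\Big[\Big|\sum_lY^l(z)\Big|>\Theta\Big]\le2^{-\lambda},\tag{12}$$
where the probability is over the copies and a uniform $z$.

Call a term of copy $l$ *active* if $z_S=y^l_S$. Let $N_j$ count the active flat terms with $j_\tau=j$. Let $N_\eta$ be the sum of $\eta_\tau$ over the active flat terms, and $N_w$ the sum of $w_\tau$ over the active spike terms. A path reads $j$ at most once. So Lemma 5 applies to $N_j$ with $B=\Lambda^i$, and to $N_\eta$ and $N_w$ with $B=\Lambda^{i+1}$. With $R=\Lambda^{2i+1}$, except with probability $(D+2)2^{-2\lambda}$,
$$\max_jN_j\le R,\qquad N_\eta\le\Lambda R,\qquad N_w\le\Lambda R .\tag{13}$$
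The spike terms then sum to at most $A\Lambda R$ in absolute value.

For the flat terms, condition on the copies and on all $z_j$ with $c(j)\ne b$. This fixes the $N_j$, $N_\eta$ and, by (i), every $f_{\tau,C'}(z)$. Suppose the first two bounds of (13) hold. Let $AR\,\xi_j$ be the sum of the flat terms with $j_\tau=j$. It is a function of $z_j$ alone, so the $\xi_j$ are independent, and $|\xi_j|\le1$. By Cauchy–Schwarz,
$$\sum_j\left(|\mathbb E\xi_j|+\mathbb E\xi_j^2\right)\le N_\eta/R\le\Lambda .$$
By (7), $|\sum\xi_j|\le\Lambda+2\lambda$ except with probability $2e^{-2\lambda}$. The whole sum is then at most $3A\Lambda R\le\Theta$, which proves (12).

For a single copy, (13) holds with certainty for $R=\Lambda^i$. The same argument then gives
$$\mathbb E\exp\left(|Y^l|/A_1\right)\le2e^{2\Lambda},\qquad A_1:=A\Lambda^i\le\Theta/\Lambda^3 .\tag{14}$$

**Clipping is cheap on the dataset.** If a node of a tree has value $f$ before clipping, call $\mathbb E\sum_x(|f(z^x)|-\Theta)_+$ its *loss*. Inequality (1) holds for all circuits at once, so we may average it over a random circuit.

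At a leaf, apply (1) to $(|Y^l|/A_1-\Theta/A_1)_+$, which has size at most $L+9$. By (14), the first term on the right of (1) averages to at most $2ne^{2\Lambda-\Lambda^3}\le1$. The loss is therefore at most $3\Theta\Lambda L$.

At an inner node above $M'$ leaves, apply (1) to $(|f|/\Theta-1)_+$. This function has size at most $2M'L+9$ and takes values in $[0,1]$. It is nonzero only if some node of the subtree has an unclipped sum exceeding $\Theta$ in absolute value. By (12), this has probability at most $2M2^{-\lambda}$. So the first term of (1) again averages to at most $1$, and the loss is at most $3\Theta\Lambda M'L$.

The difference between $\sum_lY^l$ and the root is the sum of the amounts clipped at all the nodes. The tree has at most $2s+1$ levels, so
$$\mathbb E\sum_x\Big|\sum_lY^l(z^x)-\mathrm{root}(z^x)\Big|\le3(2s+1)\,\Theta\Lambda ML\le\Lambda^2\,\Theta ML .$$
Multiplying by $\delta_C\le q^{|C|}$ gives at most
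$$2\Lambda^7\,|I|\,q^d\,W^{5d-3-2|C|}.$$
There are at most $k+1$ values of $i$, and at most $\lambda^m$ sets $C\subseteq J$ of size $m$. The sum over $i$ and $C$ is thus at most $\frac12|I|(W^5q)^d$.

This bound holds for every piece of every segment over $I$. Averaging over the pieces and over the end state $v$, and adding (11), gives
$$\|K_I^{ab}-\bar K_I^{ab}\|\le|I|\,(W^5q)^d .$$
This is part 3 of the lemma, and it completes the induction. ∎
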